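\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\dd}{\,\mathrm{d}}

\title{Competing Risks without Cause Labels: Nonparametric Identification of Winning Probabilities under Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
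When several disease mechanisms compete, the time of death is recorded but the responsible mechanism often is not. The competing accelerated failure time (cAFT) model attributes each failure through a winning probability, assuming linear predictors, independent errors of known law and a prespecified allocation of features to mechanisms. We show that all-cause survival data can determine this attribution without these assumptions. The latent times have an unknown smooth copula and unknown smooth margins, each margin depends on a subset of the covariates, and no cause is ever observed. The winning probabilities are identified for an open dense set of models if and only if no subset contains another and the subsets have distinct representatives. They are then rational functions of finitely many derivatives of the all-cause survival function, as are all cause-specific covariate effects. The number of mechanisms and the allocation are also identified, as the most parsimonious representation in which no mechanism uses every covariate. Under right censoring, we select the allocation consistently and estimate weighted cause-specific burdens at the root-$n$ rate. Independence is exceptional: like every Archimedean copula, it leaves the attribution unidentified. For two mechanisms with an analytic copula and non-vanishing private covariate effects, these are the only exceptions.
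\end{abstract}

\begin{center}
\textbf{Keywords:} multiple causes, masked cause of failure, copula, identifiability, winning probability
\end{center}

\section{Introduction}\label{sec:intro}

A patient may carry several chronic conditions, or one disease that progresses along several pathways, and yet contributes a single failure time. Both burden-of-disease studies and personalised treatment need to know which mechanism produced that failure. Existing approaches obtain this information from outside the survival data, for example from weighted death certificates \citep{moreno} or from second-stage diagnosis of a subsample \citep{craiu}. For molecular mechanisms there may be no such source. The question is then whether failure times and covariates alone can say how many mechanisms there are, which features drive each, and how likely each is to have caused a given death.

Identification theory for dependent competing risks largely assumes that the cause is observed. Even then, the latent distribution is not identified without covariates \citep{tsiatis}. Covariates restore identification under proportional hazards, accelerated failure time or transformation structure \citep{heckman,abbring,lee,leelewbel}. Recent work removes the restrictions on the margins by combining excluded covariates with an Archimedean copula \citep{hiabu,akhmedov,tedesco}. The two results closest to ours use only the all-cause survival function, with two causes. \citet{hiabu} identify the parameter of a known Archimedean family. \citet{shih} allow any copula and identify the ratio of the effects of two covariates that act only on the same cause. Neither recovers the probability of a cause.

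\citet{wang} address attribution without labels through the cAFT model, in which the log failure time is the minimum of several linear regressions, called competing factors (CFs). Their winning probability is the chance that a given CF caused a failure at a given time. Their errors are independent with a specified law, identifiability is assumed, and features are allocated to CFs partly by hand. They list dependence, flexible hazards and automatic allocation as open directions. A related literature on self-selection recovers slopes from an unlabelled maximum \citep{cdiz,gaitonde,zhou}, in some cases with dependent errors, using linear predictors and Gaussian covariates. These results leave open whether attribution is possible without a functional form.

In this paper, we answer that question for a smooth model with nonparametric margins, a nonparametric copula, any number of CFs and any pattern of shared covariates. Survival need only be known on a bounded window of times and covariate values, however small.

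We make three contributions. First, we characterise the allocations for which the winning probabilities are generically identified (Theorems \ref{thm:main} and \ref{thm:converse}). No CF needs a covariate of its own. For these allocations, the unlabelled data determine every cause-specific hazard on the window, together with the covariate effects, the number of CFs and the allocation itself. Second, we turn identification into consistent selection and root-$n$ inference from censored data (Theorem \ref{thm:est}). Third, we give exact criteria for bivariate analytic copulas, for Gaussian copulas and for the linear cAFT model with dependent errors (Theorems \ref{thm:copula} and \ref{thm:linear}). They show that dependence between mechanisms supplies information that independence does not.

Several ingredients have a history. Counting degrees of freedom to exclude a superposition of functions of fewer variables goes back to Hilbert and \citet{ostrowski}. \citet{farhoodi} derive differential equations satisfied by superpositions, including one for the two-factor form $g(f(x,y),h(x,z))$; our Eq.~\eqref{eq:two} rests on the same chain-rule relation. Generic identification of hidden components from exclusion restrictions also appears in the study of household demand \citep{chiappori}. Our key step is a count of transcendence degrees on a product grid (Lemma \ref{lem:grid}), which handles arbitrary overlaps and unknown allocations together.

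Section \ref{sec:model} specifies the model, and Section \ref{sec:theory} gives the identification and estimation results. Section \ref{sec:explicit} treats explicit families, Section \ref{sec:app} examines the allocations of \citet{wang}, and Section \ref{sec:dis} concludes. Appendix A contains the regularity conditions and the main proofs. Appendix B contains the proofs for Section \ref{sec:explicit}.

\section{Model Specification}\label{sec:model}

Let $\bX\in\R^p$ be a vector of continuous covariates and let $\wt T_1,\ldots,\wt T_L$, $L\ge2$, be latent failure times. The failure time is $\wt T=\min_l\wt T_l$. The index $K$ attaining the minimum is never observed. An \emph{allocation} is a list $\cA=(A_1,\ldots,A_L)$ of subsets of $[p]=\{1,\ldots,p\}$ whose union is $[p]$, and $\bx_l=(x_j,\ j\in A_l)$ collects the features of the $l$-th CF. We assume
\begin{equation}\label{eq:model}
\mathbb P\{\log\wt T_l>y_l,\ 1\le l\le L\mid\bX=\bx\}=C\{S_1(y_1,\bx_1),\ldots,S_L(y_L,\bx_L)\},
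\end{equation}
with unknown copula $C$ and unknown survival functions $S_l$. Equivalently, $\log\wt T_l=m_l(\bX_l,\epsilon_l)$, where $m_l$ is unknown and increasing in $\epsilon_l$, and the error vector is independent of $\bX$. The cAFT model takes $m_l=\alpha_l+\bX_l^\top\bb_l+\sigma_l\epsilon_l$ with independent errors.

Write $v=(v_0,\ldots,v_p)=(y,\bx)$, where $y$ is log time, and put $\partial_j=\partial/\partial v_j$ and $\bS=(S_1,\ldots,S_L)$. Let $C_l$ be the $l$-th partial derivative of $C$. The data reveal the all-cause survival function
\[
S(v)=\mathbb P\{\log\wt T>y\mid\bX=\bx\}=C\{\bS(v)\}
\]
on a \emph{window} $W$, a compact box in $\R^{p+1}$ with non-empty interior. Each derivative of $S$ splits into contributions from the CFs:
\[
\partial_jS=\sum_{l=1}^Le_{lj},\qquad e_{lj}=C_l(\bS)\,\partial_jS_l,\qquad 0\le j\le p.
\]
The sub-density of failures from the $l$-th CF is $-e_{l0}$ \citep{tsiatis}. The winning probabilities and the local covariate effects are therefore
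\begin{equation}\label{eq:eta}
\eta_l(v)=\mathbb P\{K=l\mid\log\wt T=y,\bX=\bx\}=\frac{e_{l0}}{\partial_0S},\qquad
\beta_{lj}(v)=-\frac{\partial_jS_l}{\partial_0S_l}=-\frac{e_{lj}}{e_{l0}}.
\end{equation}
The cause-specific hazard is $\eta_l$ times the all-cause hazard. The function $\beta_{lj}$ is the derivative in $x_j$ of a quantile of $\log\wt T_l$, and equals the regression coefficient in the cAFT model.

Let $\cM(\cA)$ be the set of models $M=(C,\bS)$ that satisfy the smoothness and positivity conditions A1 and A2 of Appendix A.1. Convergence in $\cM(\cA)$ means uniform convergence of all derivatives, on $W$ for the margins and on compact subsets of $(0,1)^L$ for the copula. Two models are \emph{equivalent} if they give the same $S$ on $W$. The winning probabilities of $M$ are \emph{identified} if all equivalent models in $\cM(\cA)$ share them on $W$.

An allocation is \emph{proper} if no $A_l$ equals $[p]$. It is \emph{admissible} if
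\begin{enumerate}
\item[(N)] $A_k\not\subseteq A_l$ whenever $k\ne l$; and
\item[(H)] there are distinct indices $j_1,\ldots,j_L$ with $j_l\in A_l$.
\end{enumerate}
By the theorem of \citet{hall}, (H) holds if and only if every group of $r$ CFs uses at least $r$ covariates. Admissible allocations are proper, but may overlap heavily. For example, $A_l=[p]\setminus\{l\}$, $1\le l\le p$, is admissible.

\section{Identification and Estimation}\label{sec:theory}

\subsection{Identification from All-cause Survival}

A \emph{differential polynomial} $Q[S]$ is a polynomial, with constant real coefficients, in finitely many partial derivatives of $S$.

\begin{theorem}\label{thm:main}
Let $\cA$ be admissible. There are differential polynomials $Q$ and $P_{lj}$, depending only on $\cA$, and an open dense set $\cG(\cA)\subset\cM(\cA)$ such that every $M\in\cG(\cA)$ has the following properties.
\begin{enumerate}
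\item[(i)] The zeros of $Q[S]$ form a closed Lebesgue-null subset of $W$, and outside this set
\begin{equation}\label{eq:formula}
\eta_l=\frac{P_{l0}[S]}{Q[S]\,\partial_0S},\qquad\beta_{lj}=-\frac{P_{lj}[S]}{P_{l0}[S]}.
\end{equation}
Every equivalent model in $\cM(\cA)$ has the same $\eta_l$ and $\beta_{lj}$ on all of $W$.
\item[(ii)] If an equivalent model has a proper allocation $(\wt A_1,\ldots,\wt A_{\wt L})$, then $\wt L\ge L$. If $\wt L=L$, then after relabelling $A_l\subseteq\wt A_l$ for every $l$.
\end{enumerate}
\end{theorem}

Only the true model is required to be generic; the equivalent models are arbitrary. Define the \emph{size} of an allocation as the pair $(L,\sum_l|A_l|)$, ordered lexicographically. By (ii), the true allocation is, up to labels, the unique proper allocation of smallest size that reproduces $S$. Properness cannot be dropped, since a single CF using every covariate reproduces any $S$.

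Both conditions in the definition of admissibility are necessary.

\begin{theorem}\label{thm:converse}
If (N) fails, the winning probabilities are not identified for any model in $\cM(\cA)$. If (H) fails, there is a non-empty open set of models for which they are not identified. Consequently, they are identified on a dense subset of $\cM(\cA)$ if and only if $\cA$ is admissible.
\end{theorem}

\subsection{Selection of the Allocation}

We observe independent copies $(Y_i,\delta_i,\bX_i)$, $i=1,\ldots,n$, where $Y_i=\min(\log\wt T_i,U_i)$, $\delta_i=\mathbb I(\log\wt T_i\le U_i)$ and $U_i$ is a log censoring time. Let $\wh G$ be the Kaplan--Meier estimator of the survival function $G$ of $U_i$, and let $f$ be the density of $\bX$.

The proof of Theorem \ref{thm:main} uses finitely many polynomial identities (Lemma \ref{lem:cert}). Let $k=k(p)$ be the highest order of derivative that occurs in them, over all admissible allocations on $[p]$. It is finite because (H) implies $L\le p$. Fix $\varepsilon\in(0,1/4)$, and put $N_0=k+2p+1$ and $b=n^{-\varepsilon/N_0}$. Take a smooth, symmetric, compactly supported kernel of order $m>N_0/(2\varepsilon)$, and let $\kappa_b$ denote the corresponding product kernel with bandwidth $b$. Define $\wh S=\wh H/\wh f$, where
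\[
\wh f(\bx)=\frac1n\sum_{i=1}^n\kappa_b(\bx-\bX_i),\qquad
\wh H(y,\bx)=\frac1n\sum_{i=1}^n\kappa_b(\bx-\bX_i)\int\kappa_b(y-t)\frac{\mathbb I(Y_i>t)}{\wh G(t)}\dd t.
\]

Let $\wh{\mathbf s}(v)$ collect the Taylor coefficients of $\wh S$ at $v$ of orders $1$ to $k$. For an allocation $\cB$, the chain rule gives a polynomial map $\pi_\cB$ from the Taylor coefficients $\xi$ of a copula and its margins, of orders $1$ to $k$, to those of their composition. Put
\[
d_n(\cB)=\max_{v\in W}\ \min_{\|\xi\|\le\log n}\|\wh{\mathbf s}(v)-\pi_\cB(\xi)\|.
\]
We select $\wh\cA$ as an admissible allocation of smallest size with $d_n(\wh\cA)\le n^{-1/4}$, and arbitrarily if there is none. The estimators $\wh\eta_l$ and $\wh\beta_{lj}$ are obtained by inserting $\wh S$ in Eq.~\eqref{eq:formula} for $\wh\cA$.

\subsection{Asymptotic Results}

Let $W_0$ be the set of interior points of $W$ with $Q[S]\ne0$, which has full measure in $W$. For a smooth weight $\omega$ with compact support in $W_0$, the weighted burden of the $l$-th CF and its estimator are
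\[
\theta_l=\mathbb E\{\omega(\log\wt T,\bX)\,\mathbb I(K=l)\},\qquad
\wh\theta_l=-\int\omega\,\wh\eta_l\,(\partial_0\wh S)\,\wh f\dd v.
\]

\begin{theorem}\label{thm:est}
Let $\cA$ be admissible and $M\in\cG(\cA)$, and assume A1--A4. Then, up to relabelling of the CFs, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] $\mathbb P\{\wh\cA=\cA\}\to1$.
\item[(ii)] Uniformly on compact subsets of $W_0$, the errors $\wh\eta_l-\eta_l$ and $\wh\beta_{lj}-\beta_{lj}$ are $O_p(n^{-1/2+\varepsilon})$.
\item[(iii)] The variables $\sqrt n(\wh\theta_l-\theta_l)$ and $\sqrt n\int\omega(\wh\beta_{lj}-\beta_{lj})\dd v$ converge jointly to a centred normal distribution.
\end{enumerate}
\end{theorem}

\section{Explicit Families}\label{sec:explicit}

Theorem \ref{thm:main} does not say whether a particular model is exceptional. We now decide this for several standard families. Say that a model has \emph{private covariates} if, for each $l\le L$, the index $l$ belongs only to $A_l$ and $\partial_lS_l$ has no zero in $W$. We call $C$ \emph{Archimedean} if $C(z)=\varphi^{-1}\{\sum_l\varphi(z_l)\}$, where $\varphi$ is smooth on $(0,1)$ with $\varphi'<0$. This class contains the independence, Clayton, Gumbel and Frank copulas.

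\begin{theorem}\label{thm:copula}
Let $M\in\cM(\cA)$.
\begin{enumerate}
\item[(i)] If $C$ is Archimedean, the winning probabilities are not identified.
\item[(ii)] Suppose $L=2$ and $M$ has private covariates. With $r=\partial_1S/\partial_2S$ and $q=\partial_0S/\partial_2S$,
\begin{equation}\label{eq:two}
\eta_1\;\partial_1\partial_2\log|r|=\frac rq\;\partial_2\Big(\frac{\partial_1q}{r}\Big).
\end{equation}
If $C$ is real analytic on $(0,1)^2$, the winning probabilities are identified if and only if $C$ is not Archimedean.
\item[(iii)] Suppose $M$ has private covariates and $C$ is a non-singular Gaussian copula. The winning probabilities are identified if and only if at most one coordinate of $C$ is independent of all the others.
\end{enumerate}
\end{theorem}

In (ii) and (iii), the analyst is not assumed to know that the copula is analytic or Gaussian. Part (i) is elementary, and agrees with the need for cause indicators in the Archimedean model of \citet{akhmedov}.

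By (i), the winning probabilities of an independent cAFT model depend on a functional form. The next result shows when linearity alone is enough. A \emph{linear model} has $\log\wt T_l=\bb_l^\top\bX+\epsilon_l$, where $\bb_l\in\R^p$ vanishes outside $A_l$ and the errors absorb the intercepts and scales. The joint survival function $F$ of the errors and its univariate margins are smooth with positive densities, and are otherwise arbitrary. We use the condition
\begin{enumerate}
\item[(R)] for every $l$, the $L-1$ vectors $(\beta_{mj},\ j\notin A_l)$, $m\ne l$, are linearly independent.
\end{enumerate}
It has the form of the rank condition for simultaneous equations \citep{koopmans}, and it holds whenever there are private covariates.

\begin{theorem}\label{thm:linear}
Consider a linear model in which every covariate has a non-zero coefficient in some CF.
\begin{enumerate}
\item[(i)] If (R) fails, some equivalent linear model on $\cA$ has different winning probabilities.
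\item[(ii)] If (R) holds and $\eta_1,\ldots,\eta_L$ are linearly independent functions on $W$, every equivalent linear model on $\cA$ has the same slopes and winning probabilities. Under (R), the competing Weibull model has this property.
\item[(iii)] If (R) holds, then for an open dense set of functions $F$ the winning probabilities are identified in the whole of $\cM(\cA)$. Here $F$ carries the topology of locally uniform convergence of all derivatives.
\end{enumerate}
\end{theorem}

\section{Application to Published Allocations}\label{sec:app}

The allocations of \citet{wang} illustrate the range of the theory. In their sepsis study, NONO, LCN2 and CKAP4 are private to the three CFs. In their lung adenocarcinoma study, FEN1, MACF1 and SPP1 are. Both allocations are admissible, and the fitted slopes satisfy (R). By Theorem \ref{thm:linear}(ii), no linear model on these allocations can reproduce the fitted survival functions with a different attribution, whatever its error law. By Theorem \ref{thm:copula}(i), a nonlinear model can.

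In their Alzheimer's disease study, the second and third CFs have no private feature. The allocation is nevertheless admissible, because hippocampal, intracranial and middle temporal volumes belong to the CF pairs $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$, respectively. This case needs the generality of Theorem \ref{thm:main}.

Their simulation with dependent errors uses $A_1=\{1,2,4\}$, $A_2=\{1,2\}$ and $A_3=\{1,2,3\}$, which violates (N) and (R). In that design, survival on a bounded window cannot determine the winning probabilities unless the joint error law is restricted.

\section{Concluding Remarks}\label{sec:dis}

Outside a nowhere dense set of models, an admissible allocation makes cause labels unnecessary for identifying cause-specific hazards. The information comes from different mechanisms responding to different features, together with a dependence structure that does not vary with those features. Discrete covariates such as treatment can be handled by applying the results within strata. The copula may then vary between strata, and the CFs are matched across strata by their feature sets.

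The results have limits. The margins and the copula are not separately identified on a bounded window, even with labels, since a small monotone distortion of a margin can be absorbed by the copula. Theorem \ref{thm:est} assumes infinite smoothness and fixed $p$, and it is not uniform near exceptional models. Weak dependence should therefore be expected to require large samples. We also give no explicit bound on $k(p)$, so our estimator establishes attainable rates and is not proposed for routine use. Efficient estimation, and the loss of information as the copula approaches independence, are natural next questions.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix A}

We list the regularity conditions in A.1 and prove Theorems \ref{thm:main}, \ref{thm:converse} and \ref{thm:est} in A.2, A.3 and A.4.

\subsection*{A.1 Regularity Conditions}

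Smooth means infinitely differentiable.
\begin{enumerate}
\item[A1.] The copula $C$ is smooth on $(0,1)^L$ and has a positive density there.
\item[A2.] Each $S_l$ is a continuous survival function in $y$. On a neighbourhood of $W$ it is smooth in $(y,\bx_l)$, with $0<S_l<1$ and $\partial_0S_l<0$.
\item[A3.] The density $f$ is smooth and positive near the covariate range of $W$.
\item[A4.] The variable $U$ is continuous and independent of $(\wt T,\bX)$, and $\mathbb P\{Y>\tau\}>0$ for some $\tau$ exceeding every log time in $W$.
\end{enumerate}

Conditions A1 and A2 give $C_l>0$, $e_{l0}<0$ and $\partial_0S<0$. They are preserved by two kinds of perturbation. A smooth function of $(y,\bx_l)$ that is close to $S_l$ on $W$, together with its first derivatives, extends to a margin satisfying A2. Also, fix a compact subset of $(0,1)^L$. If $\Delta$ is smooth, is supported in that set and has sufficiently small derivatives of order $L$, then $C+\Delta$ has the boundary values of $C$ and a positive density. It is therefore a copula satisfying A1. Below, $\chi$ denotes a smooth function with compact support in $(0,1)^L$ that equals one near $\bS(W)$.

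\subsection*{A.2 Technical Proofs for Identification}

We first prove uniqueness for power series whose coefficients are indeterminates (Lemmas \ref{lem:grid} and \ref{lem:unique}). Lemma \ref{lem:cert} reduces this to finitely many polynomial identities, and Lemma \ref{lem:dense} transfers them to smooth models.

Fix an admissible $\cA$ and indices $j_1,\ldots,j_L$ as in (H). Define the formal series
\[
u_l(v)=\sum_\alpha a_{l\alpha}v^\alpha,\qquad F(z)=\sum_\gamma c_\gamma z^\gamma,\qquad s=F(u_1,\ldots,u_L)=\sum_\alpha s_\alpha v^\alpha.
\]
In $u_l$, the multi-index $\alpha$ is non-zero and supported on $\{0\}\cup A_l$. In $F$, it is any non-zero $\gamma\in\{0,1,\ldots\}^L$. The $a_{l\alpha}$ and $c_\gamma$ are independent indeterminates. Put $\cR=\R[a,c]$, $\K_0=\R(a)$ and $\K=\R(a,c)$. Let $F_l=\partial F/\partial z_l$ and $E_{lj}=F_l(u)\,\partial_ju_l$.

Given $M\in\cM(\cA)$ and a point $v\in W$, substitute the Taylor coefficients of $S_l$ at $v$ for the $a_{l\alpha}$, and those of $C$ at $\bS(v)$ for the $c_\gamma$. This turns any $D\in\cR$ into a number $D_M(v)$. By the chain rule, it turns $s_\alpha$ into $\partial^\alpha S(v)/\alpha!$ and the constant term $E_{lj}(0)$ into $e_{lj}(v)$.

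Let $\Omega$ be any field containing $\K$. Call a series in $\Omega[[v]]$ \emph{thin} if it does not involve at least one of $v_1,\ldots,v_p$. Let $\cT$ be the subfield of the fraction field of $\Omega[[v]]$ generated by all thin series.

\begin{lemma}\label{lem:grid}
The series $F_1(u),\ldots,F_L(u)$ are linearly independent over $\cT$.
\end{lemma}

\begin{proof}
Suppose $\sum_lw_lF_l(u)=0$ with $w_l\in\cT$ and, say, $w_1\ne0$. After clearing denominators, the $w_l$ are polynomials with integer coefficients in finitely many thin series $t_1,\ldots,t_q$.

Fix $N>q$ and introduce new variables $v_{ji}$, $j\in[p]$, $i\in[N]$. For a grid point $g\in[N]^p$ and a series $h$, put $h^g=h(v_0,v_{1g_1},\ldots,v_{pg_p})$. The map $h\mapsto h^g$ is an injective ring homomorphism into the integral domain $\Omega[[v_0,(v_{ji})]]$. Hence, in its fraction field,
\[
F_1(u^g)=-\sum_{l\ge2}w_l^gF_l(u^g)/w_1^g.
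\]
A thin series has at most $N^{p-1}$ distinct images as $g$ varies. Thus the $LN^p$ series $F_l(u^g)$ lie in a field generated over $\mathbb Q$ by at most
\[
qN^{p-1}+(L-1)N^p<LN^p
\]
elements. They are therefore algebraically dependent: some non-zero polynomial $\Pi$ over $\mathbb Q$ satisfies
\begin{equation}\label{eq:dep}
\Pi\big(F_l(u^g):\ l\in[L],\ g\in[N]^p\big)=0.
\end{equation}

This is an identity between power series with coefficients in $\K_0[c]$. For any $d$, it survives setting $c_\gamma=0$ for $|\gamma|>d$. It then becomes a polynomial identity in the finitely many remaining $c_\gamma$, with coefficients in the fraction field $\mathbb F$ of $\K_0[[v_0,(v_{ji})]]$. We may substitute any elements of $\mathbb F$ for these $c_\gamma$. Consequently, Eq.~\eqref{eq:dep} holds with $F$ replaced by any polynomial over $\mathbb F$.

The points $u^g\in\mathbb F^L$ are distinct. Indeed, if $g_j\ne g'_j$, choose $l$ such that $u_l$ involves $v_j$. Then $u_l^g$ involves $v_{jg_j}$ and $u_l^{g'}$ does not. By Hermite interpolation, that is, the Chinese remainder theorem for the squares of their maximal ideals, a polynomial over $\mathbb F$ can have arbitrarily prescribed gradients at these points. Hence $\Pi$ vanishes on all of $\mathbb F^{LN^p}$. Since $\mathbb F$ is infinite, $\Pi=0$, a contradiction.
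\end{proof}

\begin{lemma}\label{lem:unique}
Let $\wt\cA$ be a proper allocation. Suppose $s=\wt F(\wt u_1,\ldots,\wt u_{\wt L})$ for series over $\Omega$ without constant terms, where $\wt u_k$ involves only $v_0$ and the $v_j$ with $j\in\wt A_k$. Then $\wt L\ge L$. If $\wt L=L$, then $A_l\subseteq\wt A_l$ for all $l$ after relabelling. If $\wt\cA=\cA$, then $\wt F_l(\wt u)\,\partial_j\wt u_l=E_{lj}$ for all $l$ and $j$.
\end{lemma}

\begin{proof}
\emph{Step 1: the span of the gradients.} Both allocations are proper, so all $\nabla u_l$ and $\nabla\wt u_k$ lie in $\cT^{p+1}$. Let $w\in\cT^{p+1}$ satisfy $w^\top\nabla\wt u_k=0$ for every $k$. The chain rule gives
\[
0=w^\top\nabla s=\sum_l(w^\top\nabla u_l)F_l(u),
\]
and Lemma \ref{lem:grid} gives $w^\top\nabla u_l=0$ for every $l$. By linear duality, the $\cT$-span of the $\nabla u_l$ is contained in that of the $\nabla\wt u_k$.

Let $J$ be the $L\times L$ matrix with entries $J_{li}=\partial_{j_i}u_l$. The non-zero entries of $J(0)$ are distinct indeterminates and include the diagonal, so $\det J(0)\ne0$. The $\nabla u_l$ are thus linearly independent, and $\wt L\ge L$. From now on let $\wt L=L$. The two spans coincide, so for an invertible matrix $(\lambda_{kl})$ over $\cT$,
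\begin{equation}\label{eq:lambda}
\nabla\wt u_k=\sum_l\lambda_{kl}\nabla u_l.
\end{equation}

\emph{Step 2: $\lambda_{kl}=0$ unless $A_l\subseteq\wt A_k$.} Fix $k$ and $j\in[p]\setminus\wt A_k$, and let $I=\{l:j\in A_l\}$. We must show that $\lambda_{kl}=0$ for $l\in I$. Put $\mu=-J^{-1}\partial_0u\in\K_0[[v]]^L$. The equation
\[
\partial_0h+\sum_i\mu_i\,\partial_{j_i}h=0
\]
holds for every $h=u_l$, and hence for $h=\wt u_k$ by Eq.~\eqref{eq:lambda}. If such an $h$ does not involve $v_j$, applying $\partial_j^r$ with $r\ge1$ gives $\sum_i(\partial_j^r\mu_i)\,\partial_{j_i}h=0$. Write $\rho_{rl}=(J\,\partial_j^r\mu)_l$. Taking $h=u_l$ gives $\rho_{rl}=0$ for $l\notin I$. Taking $h=\wt u_k$ then gives
\[
\sum_{l\in I}\rho_{rl}\lambda_{kl}=0,\qquad r=1,\ldots,|I|.
\]

It remains to show that this square system is non-singular. The constant term of its determinant is a polynomial in $a$ divided by a power of $\det J(0)$. It therefore suffices to find one real value of $a$ at which it is defined and non-zero. Choose a bijection $l\mapsto r(l)$ from $I$ to $\{1,\ldots,|I|\}$, and take
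\[
u_l=v_{j_l}+v_0v_j^{r(l)}\quad(l\in I),\qquad u_l=v_{j_l}\quad(l\notin I).
\]
At $v_0=0$, the matrix $J$ is the identity and $\mu_l=-v_j^{r(l)}$ for $l\in I$. Thus $\rho_{rl}(0)=-r!\,\mathbb I\{r=r(l)\}$, which is a non-singular matrix.

\emph{Step 3: conclusion.} Some term in the expansion of $\det(\lambda_{kl})$ is non-zero. By Step 2, the corresponding permutation gives the required relabelling. If $\wt\cA=\cA$, then Step 2 and (N) show that $(\lambda_{kl})$ is diagonal. Comparing the two expansions of $\nabla s$ in the independent vectors $\nabla u_l$ gives $\wt F_l(\wt u)\lambda_{ll}=F_l(u)$. Multiplying by $\partial_ju_l$ proves the last claim.
\end{proof}

Call a proper allocation $\cB$ a \emph{rival} of $\cA$ if it has fewer than $L$ CFs, or if it has $L$ CFs and no relabelling gives $A_l\subseteq B_l$ for all $l$. There are finitely many rivals. For each, form $\wt s=\wt F(\wt u)$ as above, with new indeterminates $\wt a$ and $\wt c$.

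\begin{lemma}\label{lem:cert}
\begin{enumerate}
\item[(i)] There are real polynomials $Q$ and $P_{lj}$ in finitely many of the $s_\alpha$ such that, in $\cR$,
\begin{equation}\label{eq:cert1}
Q(s)\ne0,\qquad Q(s)\,E_{lj}(0)=P_{lj}(s).
\end{equation}
\item[(ii)] For each rival $\cB$, there are a non-zero $D^\cB\in\cR$ and finitely many $Z_\alpha\in\cR[\wt a,\wt c]$ such that
\begin{equation}\label{eq:cert2}
D^\cB=\sum_\alpha Z_\alpha\,(\wt s_\alpha-s_\alpha).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\K_s\subseteq\K$ be the field generated over $\R$ by all the $s_\alpha$, and let $\Omega$ be an algebraic closure of $\K$. Let $\sigma$ be an automorphism of $\Omega$ that fixes $\K_s$ pointwise. Applying $\sigma$ to the coefficients in $s=F(u)$ gives a second representation $s=(\sigma F)(\sigma u)$ with allocation $\cA$. By Lemma \ref{lem:unique}, $\sigma$ fixes $E_{lj}(0)$.

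On the other hand, every $e\in\Omega\setminus\K_s$ is moved by some such $\sigma$. If $e$ is transcendental over $\K_s$, send it to $e+1$. If it is algebraic, send it to another root of its minimal polynomial, which exists in characteristic zero. Either map extends to an automorphism of the algebraically closed field $\Omega$. Hence $E_{lj}(0)\in\K_s$, and we take $Q$ to be a common denominator.

(ii) Suppose that the $\wt s_\alpha-s_\alpha$ generate a proper ideal of $\K[\wt a,\wt c]$. Choose a maximal ideal containing it, with residue field $\Omega\supseteq\K$. The images of $\wt a$ and $\wt c$ give a representation of $s$ over $\Omega$ with allocation $\cB$, contrary to Lemma \ref{lem:unique}. So $1$ is a finite combination of the generators. Clearing the denominators, which lie in $\cR$, gives Eq.~\eqref{eq:cert2}.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $0\ne D\in\cR$. The models for which $D_M$ has no zero of infinite order in $W$ form an open dense subset of $\cM(\cA)$. For each of them, the zero set of $D_M$ is Lebesgue-null.
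\end{lemma}

\begin{proof}
For such a model, compactness gives an $N$ with $\min_W\max_{|\alpha|\le N}|\partial^\alpha D_M|>0$. This inequality persists for nearby models, which proves openness. Each zero of $D_M$ lies on one of the countably many hypersurfaces $\{\partial^\alpha D_M=0,\ \nabla\partial^\alpha D_M\ne0\}$, so the zero set is null.

For density, start from any $M$. Approximate each $S_l$ on $W$ by a polynomial in $(y,\bx_l)$, and $C$ on the support of $\chi$ by a polynomial $\Pi$, together with any prescribed finite number of derivatives. Replace $C$ by $C+\chi(\Pi-C)$. By A.1, this produces models arbitrarily close to $M$ for which $D_M$ is a polynomial in $v$. Fix $v^*\in W$. Small changes in the approximating polynomials move the finitely many Taylor coefficients occurring in $D_M(v^*)$ independently, while keeping $\bS(v^*)$ fixed. As $D\ne0$, we can arrange that $D_M(v^*)\ne0$. A non-zero polynomial has no zero of infinite order.
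\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cG(\cA)$ be the set given by Lemma \ref{lem:dense} for $D=Q(s)\prod_\cB D^\cB$, where the product is over all rivals. Substituting Taylor coefficients in Eq.~\eqref{eq:cert1} gives
\[
Q[S]\,e_{lj}=P_{lj}[S]\quad\text{on }W
\]
for \emph{every} model in $\cM(\cA)$. Let $M\in\cG(\cA)$. The zero set of $Q[S]$ is closed and is contained in the null set $\{D_M=0\}$. Outside it, Eq.~\eqref{eq:formula} follows from Eq.~\eqref{eq:eta} and $e_{l0}\ne0$. An equivalent model in $\cM(\cA)$ has the same $Q[S]$ and $P_{lj}[S]$. It therefore has the same $e_{lj}$ on a dense subset of $W$, and by continuity on all of $W$. This proves (i).

Suppose that an equivalent model had a rival allocation $\cB$. Substitute the Taylor coefficients of both models in Eq.~\eqref{eq:cert2}, at a point where $D_M\ne0$. The right side vanishes and the left side does not. This contradiction proves (ii).
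\end{proof}

\subsection*{A.3 Technical Proofs for Non-identification}

\begin{lemma}\label{lem:change}
Let $M\in\cM(\cA)$, and let $g$ be smooth near $\bS(W)$ with partial derivatives $g_m$. Suppose that $g(\bS)$ depends only on $(y,\bx_l)$ on $W$, and that $g_m(\bS)\not\equiv0$ for some $m\ne l$. Then the winning probabilities of $M$ are not identified.
\end{lemma}

\begin{proof}
After multiplication by a cut-off, $g$ is smooth on $\R^L$ with compact support. Let $\Psi$ add $\epsilon g(z)$ to the $l$-th coordinate of $z$. For small $\epsilon\ne0$, it is a diffeomorphism, and $\Psi^{-1}$ tends to the identity with all derivatives as $\epsilon\to0$. By A.1,
\[
\wt\bS=\Psi(\bS),\qquad\wt C=C+\chi\,(C\circ\Psi^{-1}-C)
\]
define a model in $\cM(\cA)$. Near $\bS(W)$ we have $\wt C\circ\Psi=C$, so this model is equivalent to $M$. Differentiating the same identity gives
\[
C_m(\bS)=\wt C_m(\wt\bS)+\epsilon\,g_m(\bS)\,\wt C_l(\wt\bS).
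\]
Since $\wt S_m=S_m$ and $\wt C_l>0$, it follows that $\wt\eta_m\ne\eta_m$ wherever $g_m(\bS)\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
If $A_m\subseteq A_l$ with $m\ne l$, apply Lemma \ref{lem:change} with $g(z)=z_m$.

Now suppose that (N) holds, so that no $A_l$ is empty, and that (H) fails. Choose a minimal set $I$ of CFs for which $A_I=\bigcup_{m\in I}A_m$ has fewer than $|I|$ elements, and fix $l\in I$. By minimality and Hall's theorem, the sets $A_m$, $m\in I\setminus\{l\}$, have distinct representatives $j_m$. These exhaust $A_I$.

For small $c>0$, take any copula satisfying A1 and margins given on $W$ by $S_m=1/2+c(x_{j_m}-y)$ for $m\in I\setminus\{l\}$, and $S_m=1/2-cy$ otherwise. The map $(y,\bx_{A_I})\mapsto(S_m,\ m\in I)$ is affine and invertible. For every model in a small neighbourhood of this one, the corresponding map has a Jacobian uniformly close to a fixed invertible matrix on a convex box. It is thus injective there, with a smooth inverse near its image.

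Fix such a model and $j\in A_l$. Then $x_j=g(\bS)$ for a smooth $g$, and differentiation gives
\[
\sum_mg_m(\bS)\,\partial_0S_m=0,\qquad\sum_mg_m(\bS)\,\partial_jS_m=1.
\]
If $g_m(\bS)$ vanished for all $m\ne l$, the first equation would force $g_l(\bS)=0$, contradicting the second. So Lemma \ref{lem:change} applies throughout the neighbourhood. The final assertion follows by combining these two cases with Theorem \ref{thm:main}.
\end{proof}

\subsection*{A.4 Technical Proofs for Estimation}

We use two standard facts about the Kaplan--Meier estimator \citep{breslow,losingh}. For continuous, independent failure and censoring times with $\mathbb P\{Y>\tau\}>0$, uniformly in $t\le\tau$,
\begin{equation}\label{eq:km}
\wh G(t)-G(t)=O_p(n^{-1/2}),\qquad\wh G(t)-G(t)=\frac1n\sum_{i=1}^n\zeta(Y_i,\delta_i,t)+o_p(n^{-1/2}),
\end{equation}
where $\zeta$ is bounded and has mean zero. The argument for (iii) follows the usual linearisation of kernel functionals \citep{newey}.

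\begin{proof}[Proof of Theorem \ref{thm:est}]
Let $\|\cdot\|_k$ be the supremum over $W$ of all derivatives of order at most $k$. Put $H=Sf$, and let $\bar H$ be $\wh H$ with $G$ in place of $\wh G$. Then $\mathbb E\bar H=\kappa_b*H$, so
\[
\|\mathbb E\bar H-H\|_k=O(b^m)=o(n^{-1/2}).
\]
The derivatives of each summand of $\bar H$ up to order $k+p+1$ are uniformly $O(b^{-N_0})$. Sobolev's inequality bounds $\|\cdot\|_k$ by a constant times the sum of the $L^2(W)$ norms of those derivatives. Taking variances therefore gives $\|\bar H-\mathbb E\bar H\|_k=O_p(n^{-1/2}b^{-N_0})$. By Eq.~\eqref{eq:km}, $\|\wh H-\bar H\|_k$ satisfies the same bound. The estimator $\wh f$ is treated in the same way. Since $b^{-N_0}=n^\varepsilon$ and $f$ is bounded away from zero,
\begin{equation}\label{eq:rate}
\|\wh H-H\|_k+\|\wh f-f\|_k+\|\wh S-S\|_k=O_p(n^{-1/2+\varepsilon})=o_p(n^{-1/4}).
\end{equation}

(i) The true Taylor coefficients up to order $k$ are bounded on $W$, so $d_n(\cA)=o_p(n^{-1/4})$. Any admissible $\cB$ that is no larger than $\cA$, and is not a relabelling of it, is a rival. Choose $v^*$ with $D^\cB_M(v^*)\ne0$, and let $\mathbf s(v^*)$ be the vector estimated by $\wh{\mathbf s}(v^*)$. In Eq.~\eqref{eq:cert2}, substitute the true coefficients at $v^*$ for $(a,c)$, and $\xi$ for $(\wt a,\wt c)$. For $\|\xi\|\le\log n$, the polynomials $Z_\alpha$ are $O\{(\log n)^q\}$ for some fixed $q$. Hence, for some $c_0>0$,
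\[
\min_{\|\xi\|\le\log n}\|\mathbf s(v^*)-\pi_\cB(\xi)\|\ge c_0(\log n)^{-q}.
\]
By Eq.~\eqref{eq:rate}, $\mathbb P\{d_n(\cB)\le n^{-1/4}\}\to0$. There are finitely many such $\cB$, so (i) follows.

(ii) On the event $\wh\cA=\cA$, the estimators use the correct formula \eqref{eq:formula}. Its denominators are bounded away from zero on compact subsets of $W_0$, so Eq.~\eqref{eq:rate} gives the claim.

(iii) On that event, each estimator is the integral of $\omega$ times a rational function of the derivatives of $(\wh H,\wh f)$ up to order $k$. This function is smooth near the true values on the support of $\omega$. Expand it to first order and integrate by parts. By Eq.~\eqref{eq:rate}, the estimation error is
\[
\int\phi_1(\wh H-H)\dd v+\int\phi_2(\wh f-f)\dd\bx+o_p(n^{-1/2}),
\]
where $\phi_1(y,\bx)$ and $\phi_2(\bx)$ are fixed smooth functions, compactly supported inside $W$ and its covariate range. Smoothing either function with $\kappa_b$ changes it uniformly by $O(b^m)=o(n^{-1/2})$. Thus
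\[
\int\phi_1\wh H\dd v+\int\phi_2\wh f\dd\bx
=\frac1n\sum_{i=1}^n\Big\{\int\phi_1(t,\bX_i)\frac{\mathbb I(Y_i>t)}{\wh G(t)}\dd t+\phi_2(\bX_i)\Big\}+o_p(n^{-1/2}).
\]
Put $\nu(t)=\mathbb E\{\phi_1(t,\bX)\mathbb I(Y>t)\}$, and note that the corresponding sample mean converges to $\nu$ in $L^2(\mathrm dt)$ in probability. Expanding $1/\wh G$ about $1/G$ and using Eq.~\eqref{eq:km}, the error equals $o_p(n^{-1/2})$ plus the centred sample mean of
\[
\int\phi_1(t,\bX_i)\frac{\mathbb I(Y_i>t)}{G(t)}\dd t+\phi_2(\bX_i)-\int\frac{\nu(t)\,\zeta(Y_i,\delta_i,t)}{G(t)^2}\dd t.
\]
These variables are bounded, independent and identically distributed. The multivariate central limit theorem completes the proof.
\end{proof}

\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\subsection*{B.1 Archimedean, Analytic and Gaussian Copulas}

\begin{proof}[Proof of Theorem \ref{thm:copula}]
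(i) Here $\varphi(S)=\sum_l\varphi(S_l)$ and $\eta_l=\partial_0\varphi(S_l)/\partial_0\varphi(S)$. For small $\epsilon\ne0$, define new margins on $W$ by $\varphi(\wt S_1)=\varphi(S_1)+\epsilon y$ and $\varphi(\wt S_2)=\varphi(S_2)-\epsilon y$. This preserves $S$ and changes $\eta_1$ by $\epsilon/\partial_0\varphi(S)$.

For (ii) and (iii), private covariates give $\partial_lS=C_l(\bS)\,\partial_lS_l\ne0$. Every equivalent model in $\cM(\cA)$ therefore has private covariates too. With $a_l=\partial_0S_l/\partial_lS_l$, each such model satisfies
\begin{equation}\label{eq:private}
\partial_0S=\sum_{l=1}^La_l\,\partial_lS,\qquad\eta_l=a_l\,\partial_lS/\partial_0S.
\end{equation}
The function $a_l$ does not depend on the private covariates of the other CFs.

(ii) Equation \eqref{eq:private} gives $q=a_1r+a_2$, and hence $\partial_1q/r=\partial_1a_1+a_1\partial_1\log|r|$. Applying $\partial_2$ and using $\eta_1=a_1r/q$ gives Eq.~\eqref{eq:two}. Moreover,
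\[
\partial_1\partial_2\log|r|=\Lambda(\bS)\,\partial_1S_1\,\partial_2S_2,\qquad\Lambda=\frac{\partial^2}{\partial z_1\partial z_2}\log\frac{C_1}{C_2}.
\]
The map $\bS$ is a submersion. If $\Lambda$ is analytic and not identically zero, then $\Lambda(\bS)\ne0$ on a dense subset of $W$, and Eq.~\eqref{eq:two} identifies $\eta_1$ by continuity.

If $\Lambda\equiv0$, then $C$ is Archimedean by a classical criterion \citep{genest}, whose short proof we recall. We have $C_1/C_2=\varphi_1'(z_1)/\varphi_2'(z_2)$ for smooth $\varphi_l$ with $\varphi_l'<0$. In the coordinates $\varphi_l(z_l)$, the two partial derivatives of $C$ agree, so $C=\psi\{\varphi_1(z_1)+\varphi_2(z_2)\}$ with $\psi$ strictly decreasing. As $z_2\uparrow1$, $C$ tends to $z_1$. If $\varphi_2(1-)$ were $-\infty$, this limit would not depend on $z_1$. So $\varphi_2(1-)$, and likewise $\varphi_1(1-)$, is finite. Normalising both to zero gives $\varphi_1=\varphi_2=\psi^{-1}$. Part (i) now completes the equivalence.

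(iii) If two coordinates, say the first two, are each independent of all the others, then $S$ depends on their margins only through $S_1S_2$. The construction in (i), with $\varphi=-\log$, shows non-identification.

Conversely, let $\Sigma$ be the correlation matrix and $\Gamma=\Sigma^{-1}$. Let $I$ be the set of rows of $\Sigma$, equivalently of $\Gamma$, with a non-zero off-diagonal entry, and suppose $|I|\ge L-1$. For an equivalent model, Eq.~\eqref{eq:private} gives $\sum_l(a_l-\wt a_l)\,\partial_lS=0$. Fix $y$ and $x_{L+1},\ldots,x_p$, and use the normal scores $z_l=\Phi^{-1}(S_l)$ as coordinates. With $\Phi_\Sigma$ the multivariate normal distribution function, we obtain, on a box,
\begin{equation}\label{eq:gauss}
\sum_lw_l(z_l)\frac{\partial\Phi_\Sigma}{\partial z_l}=0,\qquad w_l=(a_l-\wt a_l)\,\partial_lz_l.
\end{equation}
Differentiate once in every coordinate and divide by the normal density. This gives
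\[
\sum_l\{w_l'(z_l)-w_l(z_l)(\Gamma z)_l\}=0.
\]
The mixed derivative in $z_l$ and $z_m$, $l\ne m$, yields $\Gamma_{lm}\{w_l'(z_l)+w_m'(z_m)\}=0$. Hence $w_l=c_lz_l+d_l$ for $l\in I$, and the last display is a polynomial identity in $(z_l,\ l\in I)$. The coefficient of $z_l^2$ is $-c_l\Gamma_{ll}$, so $c_l=0$. The linear terms then give $\Gamma_{II}d=0$, so $d=0$. At most one term remains in Eq.~\eqref{eq:gauss}, and it must vanish too. Thus $\wt a_l=a_l$ and $\wt\eta_l=\eta_l$ for all $l$.
\end{proof}

\subsection*{B.2 The Linear Model}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
In a linear model, $S=F(u)$ with $u_l=y-\bb_l^\top\bx$, and $e_{lj}=F_l(u)\,\partial_ju_l$.

(i) If (R) fails for $l$, there are numbers $\lambda_m$, $m\ne l$, not all zero, such that $\sum_{m\ne l}\lambda_m\bb_m$ vanishes outside $A_l$. Put $g(z)=\sum_{m\ne l}\lambda_m(z_m-z_l)$. Then $u_l+\epsilon g(u)=y-\wt\bb_l^\top\bx$, where $\wt\bb_l$ vanishes outside $A_l$. Repeat the construction in Lemma \ref{lem:change} with $(F,u)$ in place of $(C,\bS)$ and a cut-off in $\R^L$. A small compactly supported perturbation of $F$ keeps its margins and a positive density. We thus obtain an equivalent linear model, and $\wt\eta_m\ne\eta_m$ whenever $\lambda_m\ne0$.

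(ii) Under (R), any relation $\sum_m\lambda_m\bb_m=0$ has $\lambda_m=0$ for $m\ne l$, for every $l$. So the $\bb_l$ are linearly independent. An equivalent linear model satisfies
\[
\sum_l\eta_l\bb_l=-\nabla_\bx S/\partial_0S=\sum_l\wt\eta_l\wt\bb_l.
\]
The values of $(\eta_1,\ldots,\eta_L)$ span $\R^L$, so the span of the $\bb_l$ lies in that of the $\wt\bb_l$. By dimension, the spans are equal and the $\wt\bb_l$ are independent. Since $\wt\bb_l$ vanishes outside $A_l$, (R) gives $\wt\bb_l=\lambda_l\bb_l$ with $\lambda_l\ne0$. Hence $\wt\eta_l=\eta_l/\lambda_l$. Now $\sum_l\eta_l/\lambda_l=1=\sum_l\eta_l$ forces every $\lambda_l$ to equal one.

In the competing Weibull model, the $\eta_l$ are a common positive function times $\sigma_l^{-1}\exp\{(y-\alpha_l-\bb_l^\top\bx)/\sigma_l\}$. These exponentials have distinct linear parts and are therefore linearly independent.

(iii) Repeat A.2 with $\K_0=\R$ and the fixed series $u_l=v_0-\sum_j\beta_{lj}v_j$. Condition (R) makes $\cA$ proper and the $\nabla u_l$ independent, and every $v_j$ occurs in some $u_l$. Lemma \ref{lem:grid} and the derivation of Eq.~\eqref{eq:lambda} use nothing else about $u$. For a formal representation with allocation $\cA$, the coordinates $j\in[p]\setminus A_k$ of Eq.~\eqref{eq:lambda}, together with (R), give $\lambda_{kl}=0$ for $l\ne k$. As in Step 3 of Lemma \ref{lem:unique}, $\wt E_{lj}:=\wt F_l(\wt u)\,\partial_j\wt u_l$ equals $E_{lj}$.

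Let $t$ be a further indeterminate. We have shown that the polynomials $\wt s_\alpha-s_\alpha$ and $1-t\{\wt E_{lj}(0)-E_{lj}(0)\}$ have no common zero in any field containing $\R(c)$. As in Lemma \ref{lem:cert}(ii), the ideal they generate in $\R[c,\wt a,\wt c,t]$ contains a non-zero $D_{lj}\in\R[c]$. If an equivalent smooth model has $\wt e_{lj}(v)\ne e_{lj}(v)$, all these generators vanish at the Taylor coefficients at $v$ for a suitable real $t$, and so does $D_{lj}$. The proof of Lemma \ref{lem:dense}, with only $F$ perturbed, shows that $\prod_{l,j}D_{lj}$ is non-zero almost everywhere on $W$ for an open dense set of $F$. For these $F$, continuity gives $\wt e_{lj}=e_{lj}$ on $W$.
\end{proof}

\end{document}
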